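# The Price of Memory: Optimal Training of Probabilistic Suffix Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well an arbitrary stationary source can be approximated, in polynomial time, by a Probabilistic Suffix Automaton (PSA) with a prescribed number of states. We show that the KL-divergence and the number of states are both additive over the strings that the automaton remembers. Consequently, for any price per state, a globally optimal PSA is given by one minimum cut. Whenever $1/\alpha+1/\beta<1$, this yields a PSA with at most $\beta n$ states whose divergence is at most $\alpha$ times that of the best PSA with $n$ states. Under the Small Set Expansion Hypothesis the same task is NP-hard whenever $1/\alpha+1/\beta>1$, even over two letters. For sources of full support the algorithm also works from samples, up to an additive $\epsilon$. We give two applications: finding the best penalized-likelihood PSA of a text in almost linear time, and learning a positive PSA by a PSA that is no larger.

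## 1. Introduction

Finite state models of text, speech and DNA are often used inside dynamic programs whose running time is proportional to the number of states. Whoever builds such a model must therefore decide which parts of the past are worth a state.

Ron, Singer and Tishby [19] proposed Probabilistic Suffix Automata for this purpose. The state of a PSA is a suffix of the sequence seen so far, and its length may vary. They proved that distributions generated by PSAs are efficiently learnable. In their experiments they fitted a PSA to English, used it for decoding, and judged it by its likelihood and its number of states.

Two gaps separate their theorem from this use. The theorem assumes that the data come from a small PSA, which natural sequences do not. Moreover, its hypothesis is a prediction suffix tree, and turning a tree into an automaton can square its size. What the application calls for is the best *automaton* of a given size for an *arbitrary* source. Following Abe and Warmuth [1], we call this the *training* problem.

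We give every string a *gain* and a *cost*, both determined by the source. A PSA corresponds to a set of strings that is closed under taking substrings. Its number of states is one more than the cost of the set, and its divergence is the total gain left outside the set. Choosing a PSA is therefore a cut problem in a directed graph.

Our main result locates the boundary of efficient training. Call a PSA an $(\alpha,\beta)$-*approximation* if it has at most $\beta n$ states and at most $\alpha$ times the divergence of the best $n$-state PSA. When the source is given by a large model that is to be reduced, we prove the following.

- If $1/\alpha+1/\beta<1$, an $(\alpha,\beta)$-approximation can be found in polynomial time (Theorem 2).
- If $1/\alpha+1/\beta>1$, finding one is NP-hard under the Small Set Expansion Hypothesis, even for binary sources (Theorem 4).

From samples of any stationary source of full support we attain the curve $1/\alpha+1/\beta=1$ up to an additive $\epsilon$ (Theorem 3). For example, $2n$ states give twice the optimal divergence plus $\epsilon$. Some relaxation is necessary here as well: the case $\alpha=\beta=1$ is NP-hard (Theorem 5). We do not know whether the whole curve is optimal for learning from samples. The sources in Theorem 4 have forbidden strings and may have exponentially small probabilities.

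### 1.1. Related Work

Abe and Warmuth [1] proved that probabilistic automata cannot be trained in time polynomial in the alphabet size unless RP = NP. Paulson and Griffin [15] proved NP-hardness of finding a smallest general probabilistic machine for a finite sample. Liu and Moitra [10] learn all hidden Markov models from conditional queries, but they assume that the target has low rank, and their hypothesis is not an automaton.

For trees, training is well understood. Optimal pruning is a dynamic program [3], which also computes the BIC context tree [7], and context tree weighting competes with all trees at once [22]. Trees whose leaves form an automaton go back to Rissanen [18]. Martín, Seroussi and Weinberger [13] and Zhang [23] characterize them and compute the smallest such extension of a given tree. The correspondence with substring-closed sets is in substance theirs, and counting leaves by left extensions is standard [4]. However, pruning optimally and then extending can produce $n^2/4$ states (Section 4). In language modeling the structure is commonly chosen by heuristic pruning [20], and the weights can then be optimized for that structure [21]. We know of no earlier polynomial algorithm that optimizes over PSAs themselves, exactly or within constant factors.

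The reduction of closure problems to minimum cut is due to Picard [16]. The trade-off $1/\alpha+1/\beta=1$ appears for unbalanced graph cuts in [9], and Lemma 2 is a form of that argument. Our lower bounds start from hardness results of Manurangsi [11], [12], the second of which builds on [2]. What we add is the exact reduction of PSA training to a closure problem, its statistical analysis, and the converse embedding of arbitrary bipartite closure problems in binary sources.

### 1.2. Overview of the Paper

Sections 2 and 3 give the definitions and the learning model. Section 4 represents PSAs by closed sets. The algorithm is described in Section 5 and analyzed in Section 6. Section 7 contains the lower bounds and Section 8 the applications. The more technical proofs are in Appendices A, B and C.

## 2. Preliminaries

### 2.1. Basic Definitions and Notations

Let $\Sigma$ be an alphabet of size $d\ge2$. A *factor* of a string is a contiguous substring, possibly empty. A finite set $F\subset\Sigma^*$ is *closed* if it contains every factor of each of its members. The empty set is closed. Logarithms are natural.

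A *source* $P$ is a stationary process $(X_t)_{t\in\mathbb Z}$ over $\Sigma$. We write $P(w)=\Pr[X_1\cdots X_{|w|}=w]$, and $P^N$ for the law of $X_1\cdots X_N$. The *language* of $P$ is $\mathcal L=\{w:P(w)>0\}$, and $P$ has *full support* if $\mathcal L=\Sigma^*$. The *past* is the sequence $\cdots X_{-1}X_0$. The entropy rate is $h=H(X_1\mid\text{past})$.

### 2.2. Probabilistic Suffix Automata

A PSA is a tuple $M=(Q,\Sigma,\tau,\gamma,\pi)$. The state set $Q$ is a finite set of strings, none of which is a suffix of another. In state $s$ the symbol $\sigma$ is emitted with probability $\gamma(s,\sigma)$. When this probability is positive, $s\sigma$ must have a suffix in $Q$, and that suffix is the next state $\tau(s,\sigma)$. The initial distribution $\pi$ is stationary for the resulting chain. We write $|M|=|Q|$, and $P_M$ for the source that $M$ generates.

This is the definition of [19] without the ergodicity requirement, which is needed there only for learning from one string. A PSA is *positive* if all $\gamma(s,\sigma)$ are positive. A positive PSA is always ergodic.

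## 3. The Learning Model

**Definition.** The *divergence* of a PSA $M$ from a source $P$ is
$$\Delta(P,M)=\sup_{N\ge1}\frac1N D_{KL}[P^N\,\|\,P_M^N].$$
We let $\mathrm{opt}_n(P)$ be its infimum over PSAs with at most $n$ states, and $\mathrm{opt}^+_n(P)$ its infimum over the positive ones.

Thus $M$ is $\epsilon$-good in the sense of [19] exactly when $\Delta(P,M)\le\epsilon$. No bound is placed on the memory length. We consider two scenarios.

In the *explicit* scenario the algorithm receives $n$ and a PSA with rational parameters that generates $P$. This is the problem of pruning a large model.

In the *sampled* scenario $P$ is any source, and the algorithm receives independent strings drawn from $P^{n+1}$. A sample cannot show that a string is impossible, so a hypothesis with finite divergence has to allow every string. The benchmark is accordingly $\mathrm{opt}_n^+(P)$. By Theorem 1 below, this equals $\mathrm{opt}_n(P)$ when $P$ has full support.

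## 4. Representation of PSAs by Closed Sets

For $w\in\mathcal L$ define the *gain* and the *cost*
$$g(w)=\sum_{a,b\in\Sigma}P(awb)\ln\frac{P(awb)P(w)}{P(aw)P(wb)},\qquad c(w)=|\{a\in\Sigma:aw\in\mathcal L\}|-1 .$$
Both are zero outside $\mathcal L$. The gain is $P(w)$ times the mutual information between the two symbols adjacent to an occurrence of $w$. Both quantities are nonnegative. We call $w$ *branching* if $c(w)>0$. Only branching strings can have positive gain. Put
$$c(F)=\sum_{w\in F}c(w),\qquad \mathrm{err}(F)=\sum_{w\notin F}g(w).$$

For a closed set $F$, let $S_F$ be the shortest suffix of the past that is not in $F$, and let $H(F)=H(X_1\mid S_F)$. Define $M_F$ as follows. Its states are the values that $S_F$ takes with positive probability. We set $\pi(s)=P(s)$ and $\gamma(s,\sigma)=P(s\sigma)/P(s)$, and we let $\tau(s,\sigma)$ be the shortest suffix of $s\sigma$ that is not in $F$.

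**Theorem 1** *Let $P$ be any source.*

1. *For every closed $F$, $M_F$ is a PSA with $1+c(F)$ states, and $\Delta(P,M_F)=H(F)-h=\mathrm{err}(F)$.*
2. *Let $M$ be a PSA with $\Delta(P,M)<\infty$, and let $F(M)$ be the set of strings of $\mathcal L$ that have no suffix in $Q$. Then $F(M)$ is closed, $1+c(F(M))\le|M|$, and $\mathrm{err}(F(M))\le\Delta(P,M)$.*

*In particular,*
$$\mathrm{opt}_n(P)=\min\{\mathrm{err}(F):F\text{ closed},\ c(F)\le n-1\}.$$

**Proof:** (Sketch; the complete proof is in Appendix A.) The set $F$ consists of the internal nodes of a suffix tree. Splitting a leaf $w$ adds $c(w)$ leaves and lowers the conditional entropy by $g(w)$. The leaves admit a transition function exactly when the internal nodes are also closed under prefixes. □

The following example shows why trees are the wrong objects to optimize. By Lemma 5 in Appendix C, there is a binary source of full support whose only positive gains are $g(0^j1^j)>g(0^{2j})$. Let $n=2j+2$. The best tree with $n$ leaves has the suffixes of $0^j1^j$ as its internal nodes. That string has $(j+1)^2$ factors, so every PSA extending this tree has more than $n^2/4$ states.

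## 5. The Learning Algorithm

The algorithm charges a price $\lambda$ for each state, finds the best closed set at that price, and raises the price until this set is small enough. Each step is a minimum cut.

**Lemma 1** *Let $W$ be closed, and let $g,c$ be nonnegative weights on strings, with $g=0$ outside $W$. A closed set $F$ minimizing $\sum_{w\notin F}g(w)+\lambda\sum_{w\in F}c(w)$ can be found by one minimum cut in a network with $O(|W|)$ arcs.*

**Proof:** Replacing $F$ by $F\cap W$ does not increase the objective. Following [16], take the strings of $W$ as nodes, together with two terminals $\mathsf s,\mathsf t$. Add an arc $\mathsf s\to w$ of capacity $g(w)$ and an arc $w\to\mathsf t$ of capacity $\lambda c(w)$. Join each nonempty $w$ to its longest proper prefix and to its longest proper suffix by arcs of infinite capacity. The cut $\{\mathsf s\}\cup F$ is finite exactly when $F$ is closed, and its capacity is then the objective. ∎

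In the explicit scenario, with input $M_0$, we use $W=F(M_0)$ and the true gains and costs.

In the sampled scenario we read each sample string as $X_{-n+1}\cdots X_0X_1$ and consider only closed sets $F\subseteq\Sigma^{<n}$. Every string is given cost $d-1$, and all $1+(d-1)|F|$ possible values of $S_F$ become states. Let $\tilde H(F)$ be the empirical value of $H(F)$. For $|w|<n$, let $\tilde g(w)$ be the empirical probability that the past ends with $w$, times the empirical mutual information of $X_{-|w|}$ and $X_1$ given this event. The chain rule gives
$$\tilde H(F)=\tilde H(\emptyset)-\sum_{w\in F}\tilde g(w).$$
We let $W$ consist of the factors of sample strings of length less than $n$. With these weights Lemma 1 minimizes $\tilde H(F)+\lambda(d-1)|F|$.

It remains to choose probabilities so that the initial distribution is stationary. A *flow* on $F$ is a probability distribution $\varphi(s,\sigma)$ on state-symbol pairs such that, for every state $s$,
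$$\sum_\sigma\varphi(s,\sigma)=\sum_{\tau(s',\sigma)=s}\varphi(s',\sigma).$$
A flow with positive entries defines a positive PSA through $\pi(s)\gamma(s,\sigma)=\varphi(s,\sigma)$. The law $\varphi_F$ of $(S_F,X_1)$ is a flow, by stationarity. So is $\varphi_{\rm unif}(s,\sigma)=d^{-|s|-1}$. The empirical law $\tilde\varphi_F$ need not be one, and we correct it by linear programming.

> **Algorithm Train-PSA** (parameters $n$, $\beta>1$, and $0<\eta,\xi\le1$)
>
> 1. Compute $W$ and the weights. If $n=1$, let $F=\emptyset$ and go to Step 4.
> 2. Let $\lambda\leftarrow\xi/((\beta-1)(n-1))$.
> 3. Compute $F$ by Lemma 1. If its cost exceeds $\beta(n-1)$, let $\lambda\leftarrow(1+\eta)\lambda$ and repeat this step.
> 4. In the explicit scenario, output $M_F$. In the sampled scenario, find a flow $\varphi'$ nearest to $\tilde\varphi_F$ in $L_1$, and output the PSA of the flow $\hat\varphi=(1-\zeta)\varphi'+\zeta\varphi_{\rm unif}$.

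*Figure 1.* Algorithm Train-PSA. The values of $\eta,\xi,\zeta$ are set in the analysis.

## 6. Analysis of the Learning Algorithm

**Theorem 2** *Fix $\alpha,\beta>1$ with $1/\alpha+1/\beta<1$. In the explicit scenario, a PSA $\hat M$ with*
$$|\hat M|\le\beta n\qquad\text{and}\qquad\Delta(P,\hat M)\le\alpha\cdot\mathrm{opt}_n(P)$$
*can be computed in polynomial time. Moreover, for any rational $\lambda\ge0$, the quantity $\Delta(P,M)+\lambda|M|$ can be minimized over all PSAs to within $2^{-b}$, in time polynomial in $b$ and the input size.*

**Theorem 3** *Let $\alpha,\beta>1$ satisfy $1/\alpha+1/\beta=1$, and let $0<\epsilon,\delta<1$. In the sampled scenario, for every source $P$, Train-PSA outputs with probability at least $1-\delta$ a positive PSA $\hat M$ such that:*

1. *$|\hat M|\le1+\beta(n-1)$;*
2. *$\Delta(P,\hat M)\le\alpha\cdot\mathrm{opt}_n^+(P)+\epsilon$.*

*Its sample size and running time are polynomial in $n,d,\alpha,\beta,1/\epsilon$ and $\ln(1/\delta)$.*

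The factor $\alpha$ multiplies only the divergence. It does not multiply the entropy rate, which the algorithm never estimates. Both theorems rest on the next lemma, in which $c$ is the cost used by the algorithm.

**Lemma 2** *Let $\omega\ge0$, and suppose that every set computed in Step 3 satisfies*
$$\mathrm{err}(F)+\lambda c(F)\le\omega+\xi+\lambda(n-1).\tag{1}$$
*Then Step 3 is executed $O(1+\eta^{-1}\ln(1+\omega/\xi))$ times, and the final set has*
$$\mathrm{err}(F)\le(1+\eta)\frac{\beta}{\beta-1}(\omega+\xi).$$

**Proof:** Let $\lambda^*=(\omega+\xi)/((\beta-1)(n-1))$. Since $\mathrm{err}(F)\ge0$, Inequality (1) gives $c(F)\le\beta(n-1)$ whenever $\lambda\ge\lambda^*$. The initial price is at most $\lambda^*$, so the final price is at most $(1+\eta)\lambda^*$. This bounds the number of steps. Since $c(F)\ge0$, Inequality (1) also gives $\mathrm{err}(F)\le\omega+\xi+(1+\eta)\lambda^*(n-1)$, which implies the claim. ∎

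In both proofs below we take $n\ge2$, since $F=\emptyset$ is optimal when $n=1$.

**Proof of Theorem 2:** Every string of $W=F(M_0)$ is a suffix of a state of $M_0$, so $W$ has polynomial size. By Theorem 1, $\mathrm{err}(W)\le\Delta(P,M_0)=0$, so $g$ vanishes outside $W$. The probabilities $P(awb)$ for $w\in W$ are rationals computable in polynomial time. The gains can therefore be computed to any polynomial number of bits, and the second assertion follows from Theorem 1 and Lemma 1.

We can test exactly whether $g(w)=0$, since this means that a rational table has rank one. By Pinsker's inequality, every positive gain is at least $2^{-p}$, for a computable $p$ polynomial in the input size. If the closure of $\{w:g(w)>0\}$ under factors has cost at most $n-1$, we output its PSA, whose divergence is zero.

Otherwise $\omega=\mathrm{opt}_n(P)$ lies between $2^{-p}$ and $\ln d$. As $\alpha>\beta/(\beta-1)$, we may fix $\eta$ with $(1+\eta)^2\beta/(\beta-1)\le\alpha$. Let $\xi=\eta2^{-p}\le\eta\omega$, and compute each cut to within $\xi$. Comparison with an optimal closed set gives (1). Lemma 2 then gives $\mathrm{err}(F)\le\alpha\omega$ after polynomially many cuts, and Theorem 1 completes the proof. ∎

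For the sampled scenario we set
$$\eta=\frac{\epsilon}{\alpha(7+\ln d)},\qquad \xi=3\eta,\qquad k=n+\Big\lceil\frac{\beta n(1+\ln d)}{\xi}\Big\rceil,\qquad Z=d(dk+1).$$
We choose $\zeta\le1/2$, with $1/\zeta$ polynomially bounded, so that
$$4\zeta\big(1+\ln(Z/\zeta)+(n+1)\ln d\big)\le\eta.\tag{2}$$

**Definition.** A sample is *typical* if $\|\tilde\varphi_F-\varphi_F\|_1\le\zeta$ for every closed $F\subseteq\Sigma^{<n}$ with $|F|\le k$.

**Lemma 3** *A sample of $m\ge2\zeta^{-2}(2Z+\ln(1/\delta))$ strings is typical with probability at least $1-\delta$. If it is typical, then for every $F$ as in the definition:*

1. *$|\tilde H(F)-H(F)|\le\eta$;*
2. *the PSA built from $F$ in Step 4 has divergence at most $\mathrm{err}(F)+\eta$.*

The proof is in Appendix B.

**Proof of Theorem 3:** Let $F^*$ minimize $\mathrm{err}$ among closed sets with $(d-1)|F|\le n-1$, and let $\omega=\mathrm{err}(F^*)\le\ln d$. A closed set with fewer than $n$ members lies in $\Sigma^{<n}$.

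We first check that $\omega\le\mathrm{opt}_n^+(P)$. Let $M$ be a positive PSA with at most $n$ states, and let $F$ be the set of all strings that have no suffix in $Q$. Theorem 1 for the uniform source shows that $F$ is closed and $(d-1)|F|\le n-1$. Theorem 1 for $P$ shows that $\mathrm{err}(F)=\mathrm{err}(F\cap\mathcal L)\le\Delta(P,M)$.

Assume that the sample is typical, and compute each cut to within $\eta$. Let $F$ be a set found in Step 3. Comparison with the empty set gives $\lambda|F|\le\ln d+\eta$, and hence $|F|\le k$. Comparison with $F^*$ gives
$$\tilde H(F)+\lambda(d-1)|F|\le\tilde H(F^*)+\lambda(n-1)+\eta .$$
Apply Lemma 3 to $F$ and $F^*$, and subtract $h$ from both sides. The result is (1). By Lemmas 2 and 3, and since $\beta/(\beta-1)=\alpha$,
$$\Delta(P,\hat M)\le(1+\eta)\alpha(\omega+3\eta)+\eta\le\alpha\omega+\alpha\eta(7+\ln d)=\alpha\omega+\epsilon .$$
The size bound is the stopping rule. The number of cuts is polynomial for every sample, because $F$ is empty once $\lambda>1+\ln d$. ∎

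## 7. Optimality of the Algorithm

**Theorem 4** *Assume the Small Set Expansion Hypothesis, and let $\alpha,\beta\ge1$ satisfy $1/\alpha+1/\beta>1$. Then computing an $(\alpha,\beta)$-approximation in the explicit scenario is NP-hard, even for $\Sigma=\{0,1\}$.*

**Theorem 5** *Suppose that an algorithm receives $n$, $\epsilon$ and a positive binary PSA generating $P$. Suppose that, in time polynomial in the input size and $1/\epsilon$, it outputs a PSA with at most $\beta n$ states and divergence at most $\mathrm{opt}_n(P)+\epsilon$.*

1. *If $\beta=1$, then P = NP. The same guarantee in the sampled scenario implies RP = NP.*
2. *If $\beta$ is any constant, then the Exponential Time Hypothesis fails.*

Theorem 5 is proved in Appendix C. The main step toward Theorem 4 is to show that binary sources can express every bipartite graph. For a graph with sides $U,V$ and a set $U'\subseteq U$, let $\Gamma(U')\subseteq V$ be the set of neighbors of $U'$.

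**Lemma 4** *From a bipartite graph with nonempty sides $U,V$ one can construct in polynomial time a binary PSA generating a source $P$, and an integer $C$, such that the following holds for some $\nu>0$.*

1. *For every nonempty $U'\subseteq U$ there is a PSA with at most $(|\Gamma(U')|+\frac12)C$ states and divergence at most $(|U\setminus U'|+\frac12)\nu$.*
2. *From every PSA $M$ of finite divergence one can compute in polynomial time a set $U'\subseteq U$ with $|\Gamma(U')|\,C\le|M|$ and $|U\setminus U'|\,\nu\le\Delta(P,M)$.*

**Proof:** (Sketch; the complete proof is in Appendix C.) Each $v\in V$ is written as a run of ones between two long runs of zeros. A rare component of the source makes $C$ factors of this string branching, so remembering anything across it costs $C$ states. Each $u\in U$ is written as a list of its neighbors, and the two symbols around this list are correlated. Collecting the gain $\nu$ of that correlation requires paying for all neighbors of $u$. □

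An *empty pair of density $\rho$* consists of sets $A\subseteq U$ and $B\subseteq V$, each containing at least a fraction $\rho$ of its side, with no edge between them. We use the Small Set Expansion Hypothesis [17] only through the following result, stated here for the bipartite complement.

**Biclique Hardness Theorem [12]** *Assume the Small Set Expansion Hypothesis. For every sufficiently small $\delta>0$, given a bipartite graph with $|U|=|V|$, it is NP-hard to distinguish the case that it has an empty pair of density $\frac12-\delta$ from the case that it has no empty pair of density $\delta$.*

**Proof of Theorem 4:** Since $1-1/\alpha<1/\beta$, there is a dyadic rational $p=j/2^r$ strictly between these two numbers. Then $\alpha(1-p)<1$ and $\beta p<1$. Fix $\delta$ so small that $r\delta<p$ and
$$\alpha(1-p+2r\delta)<1-r\delta,\qquad\beta(p+2r\delta)<1-r\delta.\tag{3}$$
Let $G$ be an instance of the problem above, which we may assume to be large. Let $G^r$ have sides $U^r,V^r$, each of size $m$, where two tuples are adjacent if they are adjacent in every coordinate. Apply Lemma 4 to $G^r$ and put $n=\lfloor(p+2r\delta)mC\rfloor$.

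Suppose first that $G$ has no empty pair of density $\delta$. We claim that $G^i$ has none of density $i\delta$. For $i\ge2$, take two sets of density $i\delta$, one on each side. For each set, at least a fraction $\delta$ of the first coordinates have a fiber of density at least $(i-1)\delta$. Two such first coordinates are adjacent in $G$, and by induction their fibers contain adjacent tuples. This proves the claim.

Suppose next that $G$ has an empty pair $(A,B)$ of density $\frac12-\delta$. After shrinking, both sets have density within $\delta$ of $\frac12$. Choose an upward closed set $\mathcal U\subseteq\{0,1\}^r$ of size $j$, by taking points in order of decreasing weight. Let
$$U'=\{u\in U^r:(\mathbf 1[u_i\in A])_i\in\mathcal U\},\qquad V'=\{v\in V^r:(\mathbf 1[v_i\notin B])_i\in\mathcal U\}.$$
Both sets have density within $r\delta$ of $p$. Since $\mathcal U$ is upward closed, $\Gamma(U')\subseteq V'$. The first part of Lemma 4 therefore gives $\mathrm{opt}_n(P)\le(1-p+2r\delta)m\nu$. From an $(\alpha,\beta)$-approximation, the second part extracts a set $U''$ for which, by (3),
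$$|U^r\setminus U''|<(1-r\delta)m,\qquad|\Gamma(U'')|<(1-r\delta)m .$$
Thus $(U'',V^r\setminus\Gamma(U''))$ is an empty pair of density $r\delta$ in $G^r$. This can be checked, and it is impossible in the first case. ∎

## 8. Applications

### 8.1. The Best Automaton for a Text

Let $x$ be a text of length $N$, read cyclically, and let $P_x$ be a uniformly random shift of $\cdots xxx\cdots$. This source has entropy rate zero, so $N\Delta(P_x,M_F)=NH(F)$ is the negative log-likelihood of the cyclic text. Minimizing $\Delta(P_x,M)+\lambda|M|$ is thus penalized maximum likelihood over PSAs of all memory lengths.

**Corollary 1** *For a fixed alphabet, a fixed $b$ and any $\lambda\ge0$, a PSA within $N^{-b}$ of this minimum can be found with high probability in time $N^{1+o(1)}$. Its states are given as pointers into $x$.*

**Proof:** By periodicity, no string of length at least $N$ is branching. Also $\sum_{|w|<N}c(w)=|\mathcal L\cap\Sigma^N|-1$. Hence there are fewer than $N$ branching strings. We keep only these in the network of Lemma 1, since all other strings have zero gain and cost.

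A prefix of a branching string is branching. Join each nonempty branching string to its longest proper prefix, and to its longest proper branching suffix. Every branching factor of $w$ is a suffix of a prefix of $w$, and so is reachable from $w$. The finite cuts are therefore exactly the sets of branching members of closed sets.

Reversed, the branching strings are nodes of the suffix tree of the reversal of $xx$, which can be built in linear time [14]. The two kinds of arcs are its suffix links and its links to nearest branching ancestors. Summing next-symbol counts over the leaves that belong to the second copy of $x$ gives all the gains.

We may assume $\lambda\le\ln d$, as otherwise one state is optimal. After scaling and rounding, the network has $O(N)$ arcs with polynomially bounded integer capacities. A minimum cut in such a network can be found in time $N^{1+o(1)}$ [5]. A last pass over the tree assigns a state to each position of $x$, which gives the transitions and their frequencies. ∎

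### 8.2. Learning a PSA by a PSA That Is No Larger

Take $\beta=1+1/n$ and $\alpha=n+1$ in Theorem 3. Then $1+\beta(n-1)<n+1$, and we obtain the following.

**Corollary 2** *For every source $P$, a positive PSA with at most $n$ states and divergence at most $(n+1)\,\mathrm{opt}_n^+(P)+\epsilon$ can be learned in polynomial time. In particular, if the target is a positive PSA with $n$ states, the hypothesis is an $\epsilon$-good PSA with at most $n$ states.*

For a target of memory length $L$, the guarantee in [19] is a tree with up to $dLn$ nodes. The conversion of that tree into an automaton may cost a further factor $L$, and need not yield a PSA.

## Appendix A. Proof of Theorem 1

**Additivity.** Build a closed set $F$ by inserting its members in order of length. Initially $S_F$ takes one value. Inserting $w\in\mathcal L$ splits the event that the past ends with $w$ according to the preceding symbol. This adds $c(w)$ values of positive probability, and it lowers $H(X_1\mid S_F)$ by $g(w)$. Inserting $w\notin\mathcal L$ changes nothing. Hence $S_F$ takes $1+c(F)$ values, and
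$$H(F)=H(X_1)-\sum_{w\in F}g(w).$$
Taking $F=\Sigma^{<L}$ and letting $L\to\infty$ gives $h=H(X_1)-\sum_wg(w)$. Therefore $H(F)-h=\mathrm{err}(F)$ for every closed $F$.

**From closed sets to automata.** A value $s$ of $S_F$ lies outside $F$, while all its proper suffixes lie in $F$. So no value is a suffix of another, and $S_F=s$ exactly when the past ends with $s$. Since $F$ is closed under prefixes, $s\sigma\notin F$. Hence the value of $S_F$ one step later is $\tau(s,\sigma)$, a suffix of $s\sigma$. Stationarity of $P$ makes $\pi$ stationary, so $M_F$ is a PSA.

Now let $M$ be any PSA whose states include these values and which uses this transition rule. Put $\varphi(s,\sigma)=\pi(s)\gamma(s,\sigma)$, and let $P_S$ be the law of $S_F$. Revealing the initial state can only increase the divergence, so
$$D_{KL}[P^N\|P_M^N]\le D_{KL}[P_S\|\pi]+N\,E[-\ln\gamma(S_F,X_1)]-H(X_1\cdots X_N\mid S_F).$$
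The last entropy is at least $H(X_1\cdots X_N\mid\text{past})=Nh$. By the chain rule,
$$D_{KL}[\varphi_F\|\varphi]=D_{KL}[P_S\|\pi]+E[-\ln\gamma(S_F,X_1)]-H(F).$$
Together these give
$$\Delta(P,M)\le\mathrm{err}(F)+D_{KL}[\varphi_F\|\varphi].\tag{A.1}$$
In particular $\Delta(P,M_F)\le\mathrm{err}(F)$.

**From automata to closed sets.** Let $\Delta(P,M)<\infty$, let $L$ be the largest length of a state of $M$, and let $F=F(M)$. Every $w\in\mathcal L$ is generated by $M$ with positive probability. If $|w|\ge L$, the state reached after $w$ is the unique suffix of $w$ in $Q$. So $F$ is finite. It is clearly closed under suffixes.

For prefixes, suppose that $w\sigma\in\mathcal L$ and that $w$ has a suffix $s\in Q$. By stationarity there is a string $u$ with $|uw|\ge L$ and $uw\sigma\in\mathcal L$. After $uw$ the automaton is in state $s$, so $\gamma(s,\sigma)>0$. Then $\tau(s,\sigma)\in Q$ is a suffix of $w\sigma$, and $w\sigma\notin F$. Thus $F$ is closed.

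Almost surely $S_F$ is the suffix of the past that lies in $Q$, so $1+c(F)\le|M|$. After its first $L$ symbols, $M$ predicts each symbol from this suffix. Its expected log-loss on each later symbol is therefore at least $H(F)$, and
$$D_{KL}[P^N\|P_M^N]\ge(N-L)H(F)-H(X_1\cdots X_N).$$
Dividing by $N$ and letting $N\to\infty$ gives $\Delta(P,M)\ge\mathrm{err}(F)$. This proves the second claim. Finally $F(M_F)=F\cap\mathcal L$ for every closed $F$, so the second claim supplies the missing inequality in the first. ∎

## Appendix B. Proof of Lemma 3

A closed set with at most $k$ members is the set of internal nodes of a full $d$-ary tree with at most $dk+1$ nodes. There are at most $2^{dk+1}\le2^Z$ such trees. For each of them, $(S_F,X_1)$ has at most $Z$ possible values. Hoeffding's inequality, applied to every set of values, gives
$$\Pr\big[\|\tilde\varphi_F-\varphi_F\|_1>\zeta\big]\le2^Ze^{-m\zeta^2/2}.$$
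A union bound over the trees shows that the sample is typical with probability at least $1-\delta$.

Two distributions on at most $Z$ points, at $L_1$ distance at most $\zeta\le1/2$, have entropies within $\zeta\ln(Z/\zeta)$ of each other [6]. Apply this to $(S_F,X_1)$ and to $S_F$. The first claim then follows from (2).

Since $\varphi_F$ is a flow within $\zeta$ of $\tilde\varphi_F$, we have $\|\varphi'-\varphi_F\|_1\le2\zeta$. Hence $\|\hat\varphi-\varphi_F\|_1\le4\zeta$. Every entry of $\hat\varphi$ is at least $\zeta d^{-n-1}$. For $0<q\le p\le1$,
$$p\ln\frac pq=q\ln\frac pq+(p-q)\ln\frac pq\le(p-q)\Big(1+\ln\frac1q\Big).$$
Entries with $p<q$ contribute nonpositive terms to the divergence. Therefore
$$D_{KL}[\varphi_F\|\hat\varphi]\le4\zeta\big(1+\ln(1/\zeta)+(n+1)\ln d\big)\le\eta,$$
and the second claim follows from (A.1). ∎

## Appendix C. Proofs of the Lower Bounds

Both constructions plant gain on chosen strings and on no others.

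**Lemma 5** *Let $P_0$ be an i.i.d. source whose letters have probability at least $p>0$. Let $\chi$ map the alphabet to $\{-1,0,1\}$, with $\sum_a\chi(a)=0$. Let $R$ be a set of strings of a common length $\ell$, and let $0<\theta_r\le p^2/2$ for $r\in R$. There is a source $P$ of full support such that*
$$P(arb)=P_0(r)\big(P_0(a)P_0(b)+\theta_r\chi(a)\chi(b)\big)\qquad(r\in R),$$
*and such that the two letters adjacent to any string outside $R$ are independent given that string. For rational data, $P(w)$ is computable in polynomial time.*

**Proof:** Use the formula for all $r$ of length $\ell$, with $\theta_r=0$ outside $R$. It defines a positive distribution on strings of length $\ell+2$. Summing over either $a$ or $b$ gives $P_0^{\ell+1}$, so it extends to a stationary Markov chain of order $\ell+1$. Independence holds for strings shorter than $\ell$ because $P^{\ell+1}=P_0^{\ell+1}$. It holds at length $\ell$ by the formula, and for longer strings by the Markov property. ∎

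### Proof of Lemma 4

**The source.** Let $K=|U|+|V|+2$, and identify $U\cup V$ with $\{1,\dots,K-2\}$. Put
$$\ell=|V|+1,\qquad T=10K^4+1,\qquad C=T(T-1).$$
Note that $\ell+2\le K$. For $u\in U$ let $r_u$ consist of $\ell-|\Gamma(u)|\ge1$ copies of the letter $u$, followed by the letters of $\Gamma(u)$. These strings are distinct and have length $\ell$.

Apply Lemma 5 to the uniform source on $\{1,\dots,K\}$, with $R=\{r_u:u\in U\}$ and $\theta_r=1/(2K^2)$. Take $\chi(K)=1$, $\chi(K-1)=-1$, and $\chi=0$ elsewhere. Call the resulting source $P'$.

Encode each letter $z$ by the block $\langle z\rangle=1^z0^T$, and encode strings letter by letter. Let $P_1$ be the stationary binary source obtained from $P'$ in this way. That is, $P_1(w)$ is the expected number of occurrences of $w$ that start in a given block, divided by the mean block length $\mu=T+(K+1)/2$. This is computable in polynomial time, because the first letter and the starting offset determine all letters met by the occurrence except the last.

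Let $P_2$ be a uniformly random shift of the periodic sequence with period
$$y=\prod_{v\in V}\ \prod_{i=1}^{T-1}1^K0^i1^v0^{T+1},$$
where the products denote concatenation. Our source is $P=(1-\rho)P_1+\rho P_2$. Here $0<\rho\le1/2$ is a rational with polynomially many bits, chosen so that
$$\rho\ln2+h_2(\rho)\le K^{-K}/(16T),$$
where $h_2$ is the binary entropy function. Let $\mathcal L_1,\mathcal L_2$ be the languages of $P_1,P_2$, and define
$$t_u=1^{K-1}0^T\langle r_u\rangle1^{K-1}.$$

**The gains.** Let $g_1$ be the gain function of $P_1$. We claim that $g_1$ vanishes except on the strings $0^i$ with $i\le T$, the strings $1^i$ with $i<K$, and the strings $t_u$.

The string $1^K$ is not branching in $P_1$, so consider a string $w$ that contains both symbols and has $g_1(w)>0$. Every maximal run of zeros in $P_1$ has length $T$. If $w$ began or ended with $0$, the adjacent symbol on that side would be determined. Hence $w=1^i0^T\langle r\rangle1^j$ for some string $r$, with $1\le i,j<K$.

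An occurrence of $w$ comes from an occurrence of $arb$ in $P'$ with $a\ge i$ and $b\ge j$. The two adjacent bits are $\mathbf 1[a>i]$ and $\mathbf 1[b>j]$. If $r\notin R$, they are independent by Lemma 5. If $r\in R$ and $i<K-1$, then $\chi$ sums to zero over both $\{a=i\}$ and $\{a>i\}$, so they are again independent. The same holds if $j<K-1$. The claim follows.

For $w=t_u$ the adjacent bits are uniform and agree with probability $3/4$. Also $P_1(t_u)=4K^{-\ell-2}/\mu$. The string $t_u$ is not in $\mathcal L_2$, because it contains $10^T1$. Therefore, in $P$,
$$g(t_u)=(1-\rho)g_1(t_u)=\nu:=(1-\rho)\frac{4K^{-\ell-2}}{\mu}\big(\ln2-h_2(1/4)\big)\ge\frac{K^{-K}}{8T}.$$

**A PSA for the source.** Let $W$ consist of all factors of the strings $t_u$, and all strings of $\mathcal L_2$ of length at most $2|y|$. This is a closed set of polynomial size. Let $w\notin W$. If $w\notin\mathcal L_2$, then $g(w)=(1-\rho)g_1(w)=0$. If $w\in\mathcal L_2$, then $w$ contains $0^{T+1}$ and so is not in $\mathcal L_1$. By periodicity it is not branching, and again $g(w)=0$. By Theorem 1, $M_W$ generates $P$. It can be written down in polynomial time.

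**The costs.** For $v\in V$ let
$$B_v=\{0^i1^v0^j:1\le i<T,\ 1\le j\le T\}.$$
These sets are disjoint, and each has $C$ members. Every $w\in B_v$ is branching, since $0w\in\mathcal L_1$ and $1w\in\mathcal L_2$. If $v\in\Gamma(u)$, all members of $B_v$ are factors of $t_u$.

We claim that $t_u$ has at most $5K^3T$ other branching factors. Its factors are of three kinds.

- Those that begin with $1$ or with $0^T$. They have at most $2K^2$ starting positions, and $|t_u|\le2KT$, so there are at most $4K^3T$ of them.
- Those of the form $0^i1^j$ with $i<T$. There are at most $T(K+1)\le K^3T$ of them.
- Those that begin with $0^i1^z0$, where $1\le i<T$ and $z\ge1$. If such a factor $w$ is branching, then $1w\in\mathcal L$. The run $10^i1$ occurs only in $P_2$, where it lies in a segment $10^i1^v0^{T+1}$ with $v\in V$. As $w$ does not contain $0^{T+1}$, we get $w\in B_v$. As $01^v0$ is a factor of $t_u$, we get $v\in\Gamma(u)$.

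**First claim.** Let $F$ consist of all factors of the strings $t_u$ with $u\in U'$. Costs are $0$ or $1$ over a binary alphabet, so
$$1+c(F)\le1+5K^3T|U|+C|\Gamma(U')|\le\big(|\Gamma(U')|+\tfrac12\big)C .$$
Let $J$ indicate which of $P_1,P_2$ produced the sequence. We have
$$H(F)\le H(X_1\mid S_F,J)+h_2(\rho),\qquad h\ge H(X_1\mid\text{past},J).$$
Subtracting, and applying Theorem 1 to $P_1$, we obtain
$$\mathrm{err}(F)\le(1-\rho)\sum_{w\notin F}g_1(w)+\rho\ln2+h_2(\rho).$$
Since $U'$ is nonempty, $F$ contains $0^T$ and $1^{K-1}$. Only the strings $t_u$ with $u\notin U'$ can therefore contribute to the sum, and $\mathrm{err}(F)\le(|U\setminus U'|+\frac12)\nu$. So $M_F$ is the required PSA.

**Second claim.** Let $U'$ be the set of $u$ such that no suffix of $t_u$ is a state of $M$, that is, such that $t_u\in F(M)$. The closed set $F(M)$ contains $B_v$ for every $v\in\Gamma(U')$, and it omits $t_u$ for every $u\notin U'$. Both inequalities follow from the second part of Theorem 1. ∎

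### Proof of Theorem 5

**The source.** Take a bipartite graph with vertices $1,\dots,K$, where $K\ge2$, and with edge set $E$. Put $D=20K^2$, $T=20DK^2$ and $C=D(T+1)$. To the edge with left end $i$ and right end $j$ assign the string
$$t_{ij}=0^{D-i}\,1\,0^i\,1\,0^T\,1\,0^j\,1\,0^{D-j}.$$
All these strings have four ones and $2D+T$ zeros. Apply Lemma 5 to them, with $P_0(1)=1/T$, $\chi(1)=1$, $\chi(0)=-1$ and $\theta_r=1/(2T^2)$.

In the resulting source $P$, all $t_{ij}$ have the same gain $\nu$, and every other gain is zero. We have $P_0(t_{ij})\ge T^{-4}/16$, and Pinsker's inequality bounds the mutual information from below by $2T^{-4}$. Hence $\nu\ge T^{-8}/8$. We set $\epsilon=T^{-8}/16<\nu$. By Theorem 1, the factors of the strings $t_{ij}$ define a positive PSA of polynomial size that generates $P$.

**The costs.** Every string has cost $1$. Let $E'\subseteq E$ touch $k'$ vertices, and let $F_{E'}$ be the set of factors of its strings. These factors are of three kinds.

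- Those with exactly two ones, separated by $0^i$ for a touched vertex $i$. There are $(D-i+1)(T+1)$ for each $i$, so their total lies between $k'C-C/20$ and $k'C$.
- Those with at most one $1$. There are at most $(2K+3)(T+1)\le C/10$.
- Those that contain $10^T1$. There are at most $(D+2)^2K^2/4\le C/20$.

Hence $1+|F_{E'}|$ is within $C/4$ of $k'C$.

**The reduction.** Given $q\ge2$, run the algorithm with $n=(2q+\frac12)C$. Let $\hat M$ be its output, and let $\hat E$ be the set of edges whose strings lie in $F(\hat M)$. Let $e^*$ be the largest number of edges spanned by at most $2q$ vertices. By Theorem 1 and the count above,
$$(|E|-|\hat E|)\nu\le\Delta(P,\hat M)\le(|E|-e^*)\nu+\epsilon .$$
Thus $|\hat E|\ge e^*$. Moreover $F_{\hat E}\subseteq F(\hat M)$, so $\hat E$ touches at most $\beta(2q+\frac12)+\frac14$ vertices.

Let $\beta=1$. Then $\hat E$ touches at most $2q$ vertices. A bipartite graph with at most $2q$ vertices and at least $q^2$ edges is $K_{q,q}$. So $|\hat E|\ge q^2$ exactly when the graph contains $K_{q,q}$, and deciding this is NP-complete [8, Problem GT24]. For a learner in the sampled scenario, we generate the sample from $P$ ourselves, and accept only after verifying a copy of $K_{q,q}$. This puts the problem in RP.

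Now let $\beta\ge1$ be any constant, and apply the reduction to the bipartite double cover of an arbitrary graph $G$. The edges $\hat E$ project onto at most $3\beta q$ vertices of $G$, and these span at least as many edges as any $q$ vertices of $G$. Delete vertices of minimum degree until at most $q$ remain. At least a fraction $q(q-1)/(3\beta q)^2\ge1/(18\beta^2)$ of the edges survive. We have thus approximated Densest $q$-Subgraph within a constant factor in polynomial time, which is impossible under the Exponential Time Hypothesis [11]. ∎
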